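\documentclass[journal,12pt,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[linesnumbered, ruled]{algorithm2e}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\Disc}{\textnormal{Disc}}
\newcommand{\Viab}{\textnormal{Viab}}
\newcommand{\Iso}{\textnormal{Iso}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\h}{\mathfrak{h}}

\title{\LARGE \bf
Complete Inner Approximation of the Strict Viability Kernel for Nonexpansive Analytic Switched Systems
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies inner approximations of the viability kernel that are themselves viability domains. Liniger and Lygeros obtain such sets by treating the gridding error as a disturbance, and state that they converge to the kernel. We show that they can be empty at every resolution, even for their racing model and a kernel with interior. We then give a scheme that recovers every state that is viable with positive clearance from the constraints. It applies to any compact constraint set and any system with finitely many modes that are real analytic and nonexpansive in the Euclidean norm. No robustness, strict contraction or controllability is assumed. The scheme stops once a prescribed clearance is covered, although we do not bound its running time. It uses exact real arithmetic in general. It covers the racing model after a change of variables, and then runs on a Turing machine if the data are algebraic. The bound on the Lipschitz constant is sharp: for every larger bound, a planar linear switched system admits no such approximation.
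\end{abstract}

\section{Introduction}
A planner remains recursively feasible if its trajectories are confined to a viability domain. The largest such domain is the viability kernel, and the classical grid algorithm \cite{SP} approaches it from the outside. For autonomous racing, Liniger and Lygeros \cite{LL} proposed to approach it from the inside. They let an opponent choose the gridding error and compute the discriminating kernel \cite{CQS} of the resulting game. Their main result \cite[Proposition 2]{LL} states that this set converges to the viability kernel, that it is a viability domain, and that it provides controls for nearby states. The convergence statement is false in general, because an arbitrarily weak opponent can move a conserved quantity arbitrarily far.

The completeness results known to us for such approximations rest on one of three hypotheses. The first is \emph{robustness}. Interval and abstraction methods recover the states that stay viable under a persistent disturbance \cite{LiLiu,Liu,Brown}; the work of Li and Liu \cite{LiLiu} on switched systems is the closest to our setting. The second is \emph{incremental asymptotic stability}, under which rounding errors decay \cite{GPT,Girard}. The third is \emph{controllability}. For controllable linear systems, Rungger and Tabuada \cite{RT} recover the states that are viable under tightened state and input constraints, using the spare input to cancel errors. The racing model need not satisfy any of these. It has finitely many inputs, it preserves volume, and its viable states need not tolerate any disturbance.

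Our first contribution is a scheme that needs none of the three hypotheses. Suppose that there are finitely many modes, each real analytic with Euclidean Lipschitz constant at most one. Let $K$ be a compact constraint set and $K_\epsilon$ its tightening by $\epsilon>0$. In finitely many exact operations, the scheme returns a viability domain $D$ with
\begin{align}\label{eq:sandwich}
\Viab_F(K_\epsilon)\subset D\subset \Viab_F(K)\,,
\end{align}
and a neighborhood of $D$ is also a viability domain in $K$ (Theorem \ref{th:main}). The main step is to show that every solution with positive clearance, however irregular its input, can be replaced by a finite certificate. The certificate corrects drift along a Lie subgroup and shows that no drift occurs across it.

The second contribution is that the Lipschitz bound cannot be relaxed. For every $L>1$ there is a planar linear switched system with Lipschitz constant at most $L$, together with $K$ and $\epsilon$, such that no set satisfying \eqref{eq:sandwich} is subanalytic or effectively enumerable (Proposition \ref{prop:sharp}).

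The third contribution concerns the path planning model of \cite{LL}. On a ring, its discriminating kernels are all empty although an open set of states is viable. Our scheme applies to this model for every library of motion primitives and every compact track. For algebraic data it is an algorithm in the sense of Turing (Corollary \ref{co:car}).

Several ingredients come from earlier work. Certifying safety by input words that return to a set appears in \cite{LeCoent,SM}. Reversing motions by recurrence is classical for control systems on Lie groups \cite{JS}. Closed sequences of primitives are used to study controllability in \cite{FDF}, and the group structure of reachable sets under quantized inputs is studied in \cite{BMP}. Closures of groups yield invariants of a single linear map in \cite{FOOPW}. Our Lemma \ref{le:split} is an elementary analogue of the splitting argument of \cite{CG}, and Lemma \ref{le:cartan} adapts the proof of Cartan's closed subgroup theorem \cite{Hall}. What is new, to our knowledge, is a class of finite certificates that is complete for constrained nonexpansive analytic switched systems.

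Section \ref{sec:viab} fixes the setting. Section \ref{sec:inner} presents the scheme, its properties and its limits. Section \ref{sec:car} treats the path planning model, and Section \ref{sec:conclusion} concludes. The longer proofs are in Appendices \ref{app:split}--\ref{app:lasso}.

\section{Viability kernel and discriminating kernel}\label{sec:viab}
\subsection{Viability kernel}
Let $Q$ be a finite set of modes, and let $\emptyset\ne U(q)\subset Q$ list the modes that may follow $q$. As in the path planner of \cite{LL}, the state is $z=(x,q)\in\R^n\times Q$ and the input selects the next mode:
\begin{align}\label{eq:system}
z_{k+1}\in F(z_k)\,,\qquad F(x,q)=\{(f_u(x),u)\mid u\in U(q)\}\,.
\end{align}
The maps $f_u:\R^n\to\R^n$ are continuous. For a word $w=u_0\cdots u_{k-1}$ put $f_w=f_{u_{k-1}}\circ\cdots\circ f_{u_0}$. The word is \emph{admissible} from $q$ if $u_0\in U(q)$ and $u_{j+1}\in U(u_j)$ for all $j$. It is a \emph{loop} at $q$ if it is also nonempty and ends in $q$.

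We write $|\cdot|$ for the Euclidean norm and $B$ for its closed unit ball. Distances between states, and sums such as $D+rB$, are taken within each mode. The constraint set $K\subset\R^n\times Q$ is compact. After a change of scale, which preserves Lipschitz constants, $|x|\le1$ on $K$.

\begin{definition}[\cite{SP}]
A set $D$ is a \textbf{viability domain} if every $z\in D$ has a successor in $D$. The \textbf{viability kernel} $\Viab_F(K)$ is the largest closed viability domain in $K$.
\end{definition}

The kernel consists of the initial states of solutions that never leave $K$. It is the intersection over $N$ of the compact sets of states that can stay in $K$ for $N$ steps \cite{SP}.

The \emph{clearance} $d(x,q)=\inf\{|x-x'|\mid (x',q)\notin K\}$ is $1$-Lipschitz in $x$. For $\epsilon>0$ let
\begin{align*}
K_\epsilon=\{z\mid d(z)\ge\epsilon\}\,,\qquad V_\epsilon=\Viab_F(K_\epsilon)\,,\qquad V^\circ=\bigcup_{\epsilon>0}V_\epsilon\,.
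\end{align*}
We call $V^\circ$ the \textbf{strict viability kernel}. A viability domain $D$ with $D+rB\subset K$, $r>0$, lies in $V_r$. Hence no scheme that keeps a cell around each of its states inside $K$ can recover more than $V^\circ$.

\subsection{Discriminating kernel}
For $s>0$, let $\Disc_s(K)$ be the largest closed $D\subset K$ with the following property: for all $(x,q)\in D$ and $\|v\|_\infty\le s$, some $u\in U(q)$ gives $(f_u(x)+v,u)\in D$. With $L$ the Lipschitz constant and $r$ the cell radius, both in the infinity norm, \cite[Proposition 2]{LL} makes three statements:
\begin{itemize}
\item[1)] $\Disc_{Lr}(K)$ tends to $\Viab_F(K)$ as $r\to0$.
\item[2)] $\Disc_{Lr}(K)$ is a viability domain.
\item[3)] Every state within $r$ of $\Disc_{Lr}(K)$ has a successor in it.
\end{itemize}
In the grid version of 3), the successor is only required to lie within $r$ of the computed set \cite[Proposition 6]{LL}.

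Statement 1) already fails for $x_{k+1}=x_k$ on $[0,1]$, where every state is viable and every discriminating kernel is empty. No nonempty subset of $[0,1]$ has property 3) for this system. We therefore aim for convergence to $V^\circ$, together with 2) and the grid version of 3).

\section{Inner approximation without a robustness margin}\label{sec:inner}
\subsection{Neutral directions}
\begin{assumption}\label{as:main}
Each $f_u$ satisfies $|f_u(x)-f_u(x')|\le|x-x'|$ on $\R^n$. In addition, each $f_u$ is real analytic, or satisfies this inequality strictly whenever $x\ne x'$.
\end{assumption}

Examples are affine maps $Mx+c$ with $\|M\|_2\le1$, and sampled flows of analytic vector fields whose Jacobians have negative semidefinite symmetric part. Under Assumption \ref{as:main}, two solutions with the same input never move apart. Consequently,
\begin{align}\label{eq:thick}
D\text{ is a viability domain}\quad\Longrightarrow\quad D+sB\text{ is a viability domain for all }s\ge0\,.
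\end{align}
The directions in which distances do not shrink have a linear structure.

\begin{lemma}\label{le:split}
Under Assumption \ref{as:main}, every word $w$ has a subspace $E_w\subset\R^n$ and a linear isometry $A_w:E_w\to\R^n$ such that, for all $x$,
\begin{align}\label{eq:neutral}
f_w(x+v)=f_w(x)+A_wv\ \text{ if }v\in E_w\,,\qquad |f_w(x+v)-f_w(x)|<|v|\ \text{ if }v\notin E_w\,.
\end{align}
For a concatenation of words,
\begin{align}\label{eq:concat}
E_{ww'}=\{v\in E_w\mid A_wv\in E_{w'}\}\,,\qquad A_{ww'}=A_{w'}A_w\,.
\end{align}
If $A_wE_w=E_w=E$, then
\begin{align}\label{eq:split}
f_w(a+b)=g_w(a)+c_w(b)\qquad\text{for }a\in E,\ b\in E^\perp\,,
\end{align}
where $g_w$ is an isometry of $E$ with linear part $A_w$, and $c_w:E^\perp\to E^\perp$ is nonexpansive.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:split}.
\end{IEEEproof}

We regard the finitely many pairs $(E_u,A_u)$, $u\in Q$, as part of the model. For an affine mode, $E_u=\ker(I-M^\top M)$. Once $E$ is fixed, we write $x=x^\parallel+x^\perp$ for the components in $E$ and $E^\perp$.

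\subsection{Finite certificates of viability}
Represent the isometry group $\Iso(E)$ by homogeneous matrices, and give its Lie algebra the Frobenius inner product. For $g(a)=Ra+e$ let $\ell(g)=\|R-I\|_2+|e|$. Direct computation gives
\begin{align}\label{eq:length}
\ell(gg')\le\ell(g)+\ell(g')\,,\qquad \ell(g^{-1})=\ell(g)\,,\qquad \ell(\exp\xi)\le2|\xi|\,,
\end{align}
and $|g(a)-a|\le\ell(g)$ for $|a|\le1$.

\begin{definition}\label{def:balanced}
Let $0<\delta\le1/100$. A finite nonempty family $g_w=\exp\xi_w$ in $\Iso(E)$ is \textbf{$\delta$-balanced} if $|\xi_w|<\delta$ for all $w$ and
\begin{align}\label{eq:balanced}
\min_w\,\langle y,\xi_w\rangle<-\delta/2\qquad\text{for every unit vector }y\in\h\,,
\end{align}
where $\h$ is the Lie algebra generated by the $\xi_w$. The case $\h=\{0\}$ is allowed.
\end{definition}

Condition \eqref{eq:balanced} asks for control authority only along $\h$, the directions in which the family itself causes drift.

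\begin{lemma}\label{le:trap}
Let the family $(g_w)$ be $\delta$-balanced and let $H=\{\exp y\mid y\in\h,\ |y|\le2\delta\}$. For every $g\in H$ there is a $w$ with $g_wg\in H$.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:balanced}.
\end{IEEEproof}

\begin{definition}\label{def:lasso}
A \textbf{lasso} at $z$ consists of an admissible word $\alpha$ taking $z$ to some $(p,q)$, a finite nonempty set $W$ of loops at $q$, and reciprocals of positive integers $\rho,\delta$ with $4\delta\le\rho$, such that:
\begin{itemize}
\item[(a)] There is a subspace $E$ with $A_wE_w=E_w=E$ for all $w\in W$.
\item[(b)] The family $(g_w)_{w\in W}$ is $\delta$-balanced.
\end{itemize}
Its \textbf{skeleton} $Z$ is the finite set of states visited by $\alpha$ from $z$ and by each $w\in W$ from $(p,q)$, end points included. With $\Delta=\{b\in E^\perp\mid|b-p^\perp|\le\rho\}$, its \textbf{slack} is
\begin{align}\label{eq:slack}
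\mu=\min\Big\{\,\rho-\max_{w\in W,\,b\in\Delta}|c_w(b)-p^\perp|\,,\ \ \min_{z'\in Z}d(z')-2\rho\,\Big\}\,.
\end{align}
Its \textbf{size} is the largest of $1/\rho$, $1/\delta$ and the total number of letters in $\alpha$ and $W$.
\end{definition}

Conditions (a) and (b) do not involve the continuous part of $z$. The same data thus form a lasso at every state with the same mode, and the slack is continuous in that state.

\begin{proposition}\label{prop:sound}
Under Assumption \ref{as:main}, a lasso at $z$ with slack $\mu>0$ determines a compact viability domain $T$ with $z\in T\subset K_\mu$.
\end{proposition}
\begin{IEEEproof}
Let $\Sigma=\{g(p^\parallel)+b\mid g\in H,\ b\in\Delta\}$, a compact set containing $p$. Since $\mu>0$, each $c_w$ maps $\Delta$ into itself. By \eqref{eq:split} and Lemma \ref{le:trap}, the compact sets $\Sigma_w=\Sigma\cap f_w^{-1}(\Sigma)$, $w\in W$, cover $\Sigma$.

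Let $T$ consist of the states visited by $\alpha$ from $z$ and by each $w$ from $\Sigma_w\times\{q\}$. All these paths end in $\Sigma\times\{q\}$, where another one begins. So $T$ is a compact viability domain.

Since $(p,q)\in K$, we have $|p|\le1$. Thus $|g(p^\parallel)-p^\parallel|\le4\delta\le\rho$ for $g\in H$, and $\Sigma\subset p+2\rho B$. Nonexpansiveness gives $T\subset Z+2\rho B$, and hence $d\ge\mu$ on $T$.
\end{IEEEproof}

The converse is the central step of the paper.

\begin{proposition}\label{prop:complete}
Under Assumption \ref{as:main}, every $z\in V^\circ$ has a lasso with positive slack.
\end{proposition}
\begin{IEEEproof}
See Appendix \ref{app:lasso}.
\end{IEEEproof}

As an illustration, let the modes be the translations of the plane by $(1,0)$ and $(-\sqrt2,0)$, with free switching, and let $K$ be a large box. The center of the box is strictly viable. No state withstands a vertical disturbance, and no eventually periodic input gives a bounded solution. A lasso uses two loops with small displacements of opposite signs, and $\h$ consists of the horizontal translations.

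\subsection{Inner approximation of the viability kernel}
At stage $N$ put $r=1/N$. Let $X_r$ be a finite grid with a point within $r$ of every state of $K$. Let $m_N(z)$ be the maximum, over admissible words of length $N$, of the smallest clearance along the path from $z$. This function is $1$-Lipschitz and is used only for the stopping test.

\begin{algorithm}[h!]
\For{all $z\in X_r$}{
 \For{all lassos at $z$ of size at most $N$}{
  evaluate the slack with error at most $r$\;
  if the value exceeds $3r$, accept the lasso and mark $z$ as \emph{certified}\;
 }
 evaluate $m_N(z)$ with error at most $r$\;
 if the value is below $\epsilon-2r$, mark $z$ as \emph{excluded}\;
}
report \emph{stop} if every grid point is certified or excluded\;
\KwResult{$D_N=\bigcup\,(T+rB)$, the union over all accepted lassos}
\caption{Stage $N$ of the lasso algorithm, with tolerance $\epsilon$}\label{algo:lasso}
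\end{algorithm}

Each stage is finite, and $D_N$ does not depend on $\epsilon$. The maximum in \eqref{eq:slack} is approximated on a finite net of $\Delta$. Conditions (a) and (b) require linear algebra and matrix logarithms in exact real arithmetic, including equality tests. Such tests cannot be avoided, since $x_{k+1}=x_k+c$ has bounded solutions only if $c=0$.

\begin{theorem}\label{th:main}
Let system \eqref{eq:system} satisfy Assumption \ref{as:main} and let $K$ be compact. The compact sets $D_N$ have the following properties:
\begin{itemize}
\item[1)] For every $\epsilon>0$ and all sufficiently large $N$, $V_\epsilon\subset D_N\subset V^\circ$. In particular $\lim_{N\to\infty}D_N=V^\circ$ as a limit of sets.
\item[2)] $D_N$ is a viability domain.
\item[3)] $D_N+rB\subset K$, and every state in $D_N+rB$ has a successor in $D_N+rB$.
\item[4)] For every $\epsilon>0$, all sufficiently late stages report \emph{stop}. Any stage that does so satisfies $V_\epsilon\subset D_N$.
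\item[5)] If all modes are analytic, then $D_N$ is subanalytic.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
2), 3) An accepted lasso has slack above $2r$, so its set $T$ is a viability domain in $K_{2r}$ by Proposition \ref{prop:sound}. Both statements follow from \eqref{eq:thick}, and so does $D_N\subset V_r$.

1) Let $O_N$ be the set of states that have a lasso of size at most $N$ and slack above $4/N$. Stage $N$ certifies every grid point in $O_N$. The sets $O_N$ are open and increasing, and they cover $V^\circ$ by Proposition \ref{prop:complete}. By compactness, $V_{\epsilon/2}\subset O_{N_0}$ for some $N_0$.

Let $N\ge\max\{N_0,2/\epsilon\}$ and $z\in V_\epsilon$. A grid point within $r$ of $z$ lies in $V_{\epsilon/2}$, because it can use the same input as $z$. It is therefore certified, and $z\in D_N$.

4) The compact sets $\{m_N\ge\epsilon/2\}$ decrease to $V_{\epsilon/2}$, so they eventually lie in the open set $O_{N_0}$. A grid point that is not excluded has $m_N\ge\epsilon-3r$. For large $N$ it therefore lies in $O_{N_0}\subset O_N$ and is certified.

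An excluded grid point has $m_N<\epsilon-r$, so it is not within $r$ of $V_\epsilon$. At a stage that stops, every state of $V_\epsilon$ is thus within $r$ of a certified point.

5) The set $D_N$ is built from closed balls by finitely many products, analytic images, unions and intersections with analytic preimages. These operations preserve compact subanalytic sets \cite{BM}.
\end{IEEEproof}

Constraints are often imposed with a safety distance $c$, as in the experiments of \cite{LL}. A standard monotonicity argument then gives convergence to the full kernel.

\begin{corollary}
Under Assumption \ref{as:main}, for all but countably many $c>0$, the sets $D_N$ computed for the constraint $K_c$ converge to $\Viab_F(K_c)$ in volume and in Hausdorff distance.
\end{corollary}
\begin{IEEEproof}
The volume of $V_c$ is monotone in $c$. So is $\min\{1,\mathrm{dist}(z,V_c)\}$, for each $z$ in a countable dense set. Outside a countable set of values of $c$, all these functions are continuous. For such $c$, the union $\bigcup_{\epsilon>0}V_{c+\epsilon}$ is dense and has full measure in the compact set $V_c$. Since $K_{c+\epsilon}\subset(K_c)_\epsilon$, statement 1) gives $V_{c+\epsilon}\subset D_N\subset V_c$ for large $N$. If $V_c$ is empty, so is every $D_N$.
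\end{IEEEproof}

\subsection{Reconstructing viable controls}
A state in $D_N+rB$ is within $2r$ of a nominal state in the set $T$ of an accepted lasso. The controller completes the current word of the nominal state, which brings that state to $\Sigma$. From then on it selects loops as in Lemma \ref{le:trap}. The true state receives the same inputs. It stays within $2r$ of $T$, and hence in $K$.

\subsection{Lipschitz constants above one}
The next result uses the familiar encoding of counters by geometric sequences, see for example \cite{HKPV}.

\begin{proposition}\label{prop:sharp}
For every $L>1$ there are a system \eqref{eq:system} in the plane with rational diagonal linear modes of norm at most $L$, a set $K$ that is a rational box or empty in each mode, and an $\epsilon>0$, with the following property. If $V_\epsilon\subset D\subset\Viab_F(K)$, then $D$ is not subanalytic and its rational points are not recursively enumerable.
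\end{proposition}
\begin{IEEEproof}
By \cite{Minsky} there is a two-counter machine such that the set $\mathcal N$ of integers $m\ge0$ for which it runs forever from the counter values $(m,0)$ is not recursively enumerable. An instruction increments a counter, or halts, or branches. In a branch, one transition is taken if a given counter is zero, and otherwise another transition decrements it. Give the halting instruction a transition to itself.

Fix a rational $\lambda\in(1,L]$ and put $\epsilon=(1-1/\lambda)/2$. The modes are the transitions and a start mode $q_0$. The map $U$ follows the control flow and allows both outcomes of a branch. An increment of counter $j$ divides the coordinate $x_j$ by $\lambda$, a decrement multiplies it by $\lambda$, and the other modes are the identity. The counter value $c$ is thus represented by $\lambda^{-c}$.

The set $K$ requires $\|x\|_\infty\le1+\epsilon$. In a zero branch for counter $j$ it also requires $x_j\ge1-\epsilon$, and in the halting mode it is empty. We omit the final change of scale.

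Start at $z_m=((\lambda^{-m},1),q_0)$. A wrongly taken zero branch gives $x_j\le1-2\epsilon$, and a wrongly taken decrement gives $x_j=\lambda>1+\epsilon$. Both leave $K$. The correct run has clearance at least $\epsilon$ unless it halts. Hence $z_m\in D$ if and only if $m\in\mathcal N$, which rules out enumeration.

A bounded subanalytic set meets a line in finitely many points and intervals \cite{BM}. If $D$ were subanalytic, $\mathcal N$ would be finite or cofinite, a contradiction.
\end{IEEEproof}

\section{Path planning model}\label{sec:car}
In \cite{LL}, mode $u$ holds the body velocities $v_x(u),v_y(u),\omega(u)$ constant for a fixed time. With position $P=X+iY$ and heading $\varphi$ modulo $2\pi$, one step reads
\begin{align}\label{eq:car}
P_{k+1}=P_k+e^{i\varphi_k}\nu_{u_k}\,,\qquad\varphi_{k+1}=\varphi_k+\theta_{u_k}\,,
\end{align}
with constants $\nu_u\in\mathbb C$ and $\theta_u\in\R$. A state determines the segment just driven, so constraints between samples can be included in $K$.

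\subsection{Viability vs.\ discriminating kernel}
Let $q\in U(q)$ be a mode with nonzero speed and yaw rate. Put $\kappa=i(v_x(q)+iv_y(q))/\omega(q)$, so that $|\kappa|$ is the turning radius. For $0<\eta<|\kappa|$ consider the ring
\begin{align*}
K^{\mathrm{ring}}=\big\{(P,\varphi,q)\ \big|\ \big||P|-|\kappa|\big|\le\eta\big\}\,.
\end{align*}
Only mode $q$ is allowed, as on a circular track too narrow for the segments of the other modes.

\begin{proposition}
The strict viability kernel of $K^{\mathrm{ring}}$ has nonempty interior, while $\Disc_s(K^{\mathrm{ring}})=\emptyset$ for every $s>0$.
\end{proposition}
\begin{IEEEproof}
The center of the turn, $C=P+e^{i\varphi}\kappa$, is constant in mode $q$, and $\big||P|-|\kappa|\big|\le|C|$. So all states with $|C|<\eta$ are strictly viable. If $\Disc_s(K^{\mathrm{ring}})$ were nonempty, $\mathrm{Re}\,C$ would attain a maximum on it. The disturbance that adds $s$ to $X$ would then produce a state of this set with a larger value.
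\end{IEEEproof}

Every method whose output is robust to additive disturbances therefore returns the empty set on this track.

\subsection{Viability kernel for an arbitrary track}
Model \eqref{eq:car} is not nonexpansive in the coordinates $(P,\varphi)$, but it becomes isometric in the body frame. Choose the unit of length so that $|P|\le1/2$ on $K$. Clearance is measured by the Euclidean distance in $(P,\varphi)$.

\begin{corollary}\label{co:car}
Consider \eqref{eq:car} with any finite library, any map $U$ and any compact $K$.
\begin{itemize}
\item[1)] For every $\epsilon\in(0,1]$, finitely many stages of Algorithm \ref{algo:lasso} yield a compact viability domain $D$ satisfying \eqref{eq:sandwich}, and a neighborhood of $D$ that is a viability domain in $K$.
\item[2)] Suppose that all $\nu_u$ and $e^{i\theta_u}$ are algebraic, that $\epsilon$ is rational, and that $K$ is semialgebraic in $(X,Y,\cos\varphi,\sin\varphi)$ with algebraic coefficients. Then a Turing machine computes, from these data, a finite list of lassos that defines such a $D$.
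\end{itemize}
\end{corollary}
\begin{IEEEproof}
1) The map $\Lambda(P,\varphi)=(e^{-i\varphi}P,\tfrac12e^{-i\varphi})$ carries \eqref{eq:car} into the affine isometries
\begin{align*}
f_u(a,b)=e^{-i\theta_u}(a+\nu_u,\,b)
\end{align*}
of $\mathbb C^2=\R^4$. It has the left inverse $\Pi(a,b)=(a\bar b/|b|,-\arg b)$. Let $\tilde K$ be the compact set of states $(a,b,q)$ with $1/4\le|b|\le3/4$ and $(\Pi(a,b),q)\in K$.

Move a point of $\Lambda(K)$ by at most $s\le1/4$. Under $\Pi$, the heading changes by at most $\arcsin2s\le\pi s$, and the position by at most $(1+\pi/2)s$. The total change is at most $5s$, so $\Lambda(K_\epsilon)\subset\tilde K_{\epsilon/5}$. Run the algorithm for $\tilde K$ with tolerance $\epsilon/5$ until it stops. By Theorem \ref{th:main}, the sets $D=\Lambda^{-1}(D_N)$ and $\Lambda^{-1}(D_N+rB)$ have the stated properties.

2) Use rational grids. Here $E=\R^4$, so (a) always holds and the first term of \eqref{eq:slack} equals $\rho$. Clearances of algebraic points are computable by quantifier elimination \cite{Tarski}. It remains to test (b).

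Each $g_w$ has the form $(a,b)\mapsto(\lambda_wa+\tau_w,\lambda_wb)$ with $\lambda_w,\tau_w$ algebraic and $|\lambda_w|=1$. Maps of this form make up a copy of $SE(2)$. Condition (b) forces $|\lambda_w-1|+|\tau_w|<1/50$. In that range the principal logarithm of $g_w$ lies in $\mathfrak{se}(2)$, is computable, and has norm below $\log2$. The exponential is injective on matrices of norm below $\log2$, so this logarithm is the only candidate for $\xi_w$. Algebraic tests now determine $\h$:
\begin{itemize}
\item If all $\lambda_w=1$, then $\h$ is spanned by the translations $\tau_w$.
\item If the $g_w$ commute and some $\lambda_w\ne1$, then they all fix the value $a=\tau_w/(1-\lambda_w)$, and $\h$ is the line of rotations about it.
\item Otherwise $\h=\mathfrak{se}(2)$, since every proper subalgebra of $\mathfrak{se}(2)$ is abelian.
\end{itemize}
Given $\h$, Definition \ref{def:balanced} consists of strict inequalities between computable reals, one of which is a maximum over the unit sphere of $\h$. So there is a procedure that halts exactly when (b) holds. At stage $N$, use only the lassos for which it halts within $N$ steps. The correspondingly restricted sets $O_N$ are still open and increasing and have the same union. The proof of Theorem \ref{th:main} therefore applies unchanged.
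\end{IEEEproof}

No genericity is needed in Corollary \ref{co:car}. Libraries with mirrored turns or with straight segments of commensurable lengths are covered.

\section{Conclusion}\label{sec:conclusion}
For finitely many analytic modes that are nonexpansive in the Euclidean norm, the strict viability kernel is exhausted by finitely described viability domains, each with a guarantee for nearby states. This includes states that no robust method can certify. The result covers the racing model of \cite{LL}, and it fails for every Lipschitz bound above one.

The scheme enumerates words, and we have not bounded the stage at which it stops. Its domains tolerate an error in the initial state, but not necessarily a persistent model error. We also leave open the case of general nonsmooth nonexpansive modes, and that of modes that are nonexpansive only in a non-Euclidean norm.

\appendices
\section{Splitting of nonexpansive maps}\label{app:split}
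\begin{IEEEproof}[Proof of Lemma \ref{le:split}]
Let $f$ be nonexpansive, and suppose that $f(x_0+tv)=f(x_0)+t\hat v$ for all $t\in\R$, where $|\hat v|=|v|$. For any $x$,
\begin{align*}
|f(x)-f(x_0)-t\hat v|^2\le|x-x_0-tv|^2\qquad\text{for all }t\in\R\,.
\end{align*}
The terms in $t^2$ cancel, so the terms in $t$ must agree:
\begin{align}\label{eq:busemann}
\langle f(x)-f(x_0),\hat v\rangle=\langle x-x_0,v\rangle\,.
\end{align}
The vector $f(x+tv)-f(x)$ therefore has inner product $t|v|^2$ with $\hat v$, and its norm is at most $|t||v|$. Equality in the Cauchy--Schwarz inequality gives
\begin{align}\label{eq:parallel}
f(x+tv)=f(x)+t\hat v\qquad\text{for all }x\text{ and }t\,.
\end{align}

For a mode that strictly decreases distances, take $E_u=\{0\}$. For an analytic mode $f=f_u$, let $E_u$ be the set of $v$ such that $\hat v=f(x_0+v)-f(x_0)$ has norm $|v|$ for some $x_0$. Equality in the triangle inequality gives $f(x_0+tv)=f(x_0)+t\hat v$ for $t\in[0,1]$, and analyticity extends this to all $t$. Thus \eqref{eq:busemann} and \eqref{eq:parallel} hold. In particular $A_uv=\hat v$ is well defined, and $E_u$ is closed under scalar multiples.

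For $v,v'\in E_u$, \eqref{eq:busemann} gives $\langle\hat v',\hat v\rangle=\langle v',v\rangle$. Hence $f(x+v+v')-f(x)=\hat v+\hat v'$ has norm $|v+v'|$. So $E_u$ is a subspace and $A_u$ is a linear isometry. This proves \eqref{eq:neutral} for single letters.

A composition of nonexpansive maps preserves a distance exactly when each factor does. This gives \eqref{eq:concat}, and \eqref{eq:neutral} for all words.

Finally, let $A_wE_w=E_w=E$ and $b\in E^\perp$. By \eqref{eq:busemann}, $f_w(b)-f_w(0)\in E^\perp$. So \eqref{eq:split} holds with $g_w(a)=A_wa+f_w(0)^\parallel$ and $c_w(b)=f_w(b)^\perp$.
\end{IEEEproof}

\section{Balanced families}\label{app:balanced}
\subsection{Confinement}
\begin{IEEEproof}[Proof of Lemma \ref{le:trap}]
We use the Baker--Campbell--Hausdorff formula \cite{Hall}. If $s=|\xi|+|y|<\log2$, then $\exp\xi\exp y=\exp(\xi+y+\chi)$, where $\chi$ lies in the Lie algebra generated by $\xi$ and $y$. Bounding the power series of $\log(\exp\xi\exp y)$ term by term gives
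\begin{align*}
|\chi|\le-\log(2-e^s)-s\le2s^2\qquad\text{for }s\le1/4\,.
\end{align*}
For the last step, the middle expression divided by $s^2$ is a power series with nonnegative coefficients, and its value at $1/4$ is below $2$.

Let $g=\exp y$ with $y\in\h$ and $|y|\le2\delta$. By \eqref{eq:balanced}, some $w$ satisfies $\langle y,\xi_w\rangle\le-\delta|y|/2$. Then
\begin{align*}
|y+\xi_w|^2\le|y|^2-\delta|y|+\delta^2\le3\delta^2\,,\qquad|\chi|\le18\delta^2\le0.18\,\delta\,.
\end{align*}
Since $\sqrt3+0.18<2$, we obtain $g_wg\in H$.
\end{IEEEproof}

\subsection{Existence}
For $S\subset\Iso(E)$ and $t>0$, let $\Gamma_t$ be the set of products $s_m\cdots s_1$ with $m\ge1$, all $s_j\in S$, and $\ell(s_j\cdots s_1)<t$ for every $j\le m$. The bound on the partial products will keep the corresponding solutions inside the constraints.

\begin{lemma}\label{le:cartan}
Suppose that the closure $\bar S$ contains the identity and $S^{-1}$. For every $t>0$ and all sufficiently small $\delta>0$, the set $\Gamma_t$ contains a $\delta$-balanced family.
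\end{lemma}
\begin{IEEEproof}
The closures $\bar\Gamma_t$ increase with $t$ and contain the identity. Let $\Theta_t$ be the set of limits of $y_k/|y_k|$, over all sequences $0\ne y_k\to0$ with $\exp y_k\in\bar\Gamma_t$. We establish four facts.

\emph{(i) If $\gamma_1,\dots,\gamma_m\in\bar\Gamma_t$ and $\ell(\gamma_j\cdots\gamma_1)<t$ for $j<m$, then $\gamma_m\cdots\gamma_1\in\bar\Gamma_{2t}$.}

Approximate the factors by elements of $\Gamma_t$, keeping the strict inequalities, and concatenate the products. By \eqref{eq:length}, all partial products have length below $2t$.

\emph{(ii) $\bar\Gamma_t^{-1}\subset\bar\Gamma_{2t}$.}

For $\gamma=s_m\cdots s_1\in\Gamma_t$, the partial products of $\gamma^{-1}$ are $s_j^{-1}\cdots s_m^{-1}=(s_{j-1}\cdots s_1)\gamma^{-1}$. Their lengths are below $2t$. Approximate each $s_j^{-1}$ by elements of $S$, and then take closures.

\emph{(iii) If $\xi\in\Theta_t$ and $|\tau|<t/2$, then $\exp(\tau\xi)\in\bar\Gamma_{4t}$.}

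Let $\tau>0$, let $y_k$ be a sequence defining $\xi$, and put $m_k=\lfloor\tau/|y_k|\rfloor$. For $j\le m_k$ we have $\ell(\exp(jy_k))\le2\tau<t$. By (i), $\exp(m_ky_k)\in\bar\Gamma_{2t}$, and this sequence tends to $\exp(\tau\xi)$. Negative $\tau$ is covered by (ii).

The linear spans of the sets $\Theta_t$ are nested. So there are $t_0>0$ and a subspace $\h$ with $\mathrm{span}\,\Theta_t=\h$ for all $t\le t_0$.

\emph{(iv) If $t\le t_0$, $y\in\h$ and $|y|<t/8$, then $\exp y\in\bar\Gamma_t$.}

Take a basis $\xi_1,\dots,\xi_m$ of $\h$ in $\Theta_{t/32}$, and a unit vector $\xi=\sum_ja_j\xi_j$. By (iii) and (i), for small $\tau>0$,
\begin{align*}
\exp(\tau a_m\xi_m)\cdots\exp(\tau a_1\xi_1)=\exp\big(\tau\xi+O(\tau^2)\big)\in\bar\Gamma_{t/4}\,.
\end{align*}
Hence $\xi\in\Theta_{t/4}$, and (iii) gives the claim.

It suffices to prove the lemma for $t\le t_0/2$. For $y,y'\in\h$ and small $\tau$, (iv) and (i) give
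\begin{align*}
e^{\tau y}e^{\tau y'}e^{-\tau y}e^{-\tau y'}=\exp\big(\tau^2[y,y']+O(\tau^3)\big)\in\bar\Gamma_{2t}\,.
\end{align*}
So $[y,y']\in\mathrm{span}\,\Theta_{2t}=\h$, and $\h$ is a Lie algebra.

Next, every element of $\Gamma_t$ close enough to the identity has its logarithm in $\h$. Otherwise there is a sequence of exceptions $\gamma_k\to I$. By the inverse function theorem, $\gamma_k=\exp(n_k)\exp(y_k)$ with $y_k\in\h$ and $0\ne n_k\in\h^\perp$, both tending to zero. By (iv) and (i), $\exp(n_k)=\gamma_k\exp(-y_k)\in\bar\Gamma_{2t}$ for large $k$. A limit point of $n_k/|n_k|$ is then a unit vector in $\h\cap\h^\perp$, which is impossible.

Together with (iv), this shows that the vectors $\xi\in\h$ with $\exp\xi\in\Gamma_t$ are dense in a neighborhood of zero in $\h$. If $\h=\{0\}$, then $I\in\Gamma_t$, and $\{I\}$ is balanced.

Otherwise let $\delta$ be small. For each unit vector $y\in\h$, choose such a $\xi$ with $|\xi+\tfrac34\delta y|<\delta/4$. Then $|\xi|<\delta$ and $\langle y,\xi\rangle<-\delta/2$. The last inequality persists near $y$, so finitely many choices serve the whole unit sphere of $\h$. They span $\h$, and therefore generate exactly $\h$. Their exponentials form a $\delta$-balanced family.
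\end{IEEEproof}

\section{Existence of lassos}\label{app:lasso}
\begin{IEEEproof}[Proof of Proposition \ref{prop:complete}]
Fix a solution from $z$ that stays in $K_\epsilon$, and let $\mathcal Y\subset K_\epsilon$ be the closure of its set of states. Fix a reciprocal integer $\rho<\epsilon/4$.

\emph{Step 1: A recurrent solution.} Extend each $A_u$ to an orthogonal matrix $\tilde A_u$. On $\R^n\times Q\times O(n)\times Q^{\mathbb N}$ consider the continuous map
\begin{align*}
\Phi(x,q,R,u_0u_1\cdots)=(f_{u_0}(x),\,u_0,\,\tilde A_{u_0}R,\,u_1u_2\cdots)\,.
\end{align*}
Start from $z$, the identity matrix and the input of the fixed solution. The closure of this orbit is compact and forward invariant. Birkhoff's recurrence theorem \cite{Furstenberg} states that a continuous map of a nonempty compact metric space into itself has a point $\zeta$ with $\Phi^{k_m}\zeta\to\zeta$ for some $k_m\to\infty$. Take such a point in the orbit closure. By continuity, each of its iterates is recurrent too.

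Write $\Phi^k\zeta=(x_k,q_k,R_k,u_ku_{k+1}\cdots)$ and $q=q_0$. The states $(x_k,q_k)$ form an admissible solution in $\mathcal Y$. Let $[i,j]$ denote the word $u_i\cdots u_{j-1}$.

\emph{Step 2: A common neutral subspace.} By \eqref{eq:concat}, the subspaces $E_{[0,k]}$ decrease with $k$. So they equal a fixed $E$ for all $k\ge k_0$, where $k_0\ge1$. Put $\beta=[0,k_0]$ and
\begin{align*}
\mathcal I=\{i\ge0\mid q_i=q,\ [i,i+k_0]=\beta,\ |x_i-x_0|<\rho/4\}\,.
\end{align*}
These are the visit times to an open neighborhood of $\zeta$. Hence, for each $i\in\mathcal I$, the point $\Phi^i\zeta$ is a limit of points $\Phi^j\zeta$ with $j\in\mathcal I$ and $j\to\infty$.

Let $i\in\mathcal I$ and $j\ge i+k_0$. Since $E=E_{[0,j]}$ and $\beta$ is a prefix of $[i,j]$, \eqref{eq:concat} gives
\begin{align*}
A_{[0,i]}E\subset E_{[i,j]}\subset E_\beta=E\,.
\end{align*}
The two ends have the same dimension, so all these spaces coincide. If also $j\in\mathcal I$, then $[i,j]$ is a loop at $q$, and $A_{[i,j]}E=A_{[0,j]}E=E$. This loop therefore splits as in \eqref{eq:split}.

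For $i\in\mathcal I$, let $\gamma_i\in\Iso(E)$ be the isometry with linear part $A_{[0,i]}|_E=R_iR_0^{-1}|_E$ that sends $x_0^\parallel$ to $x_i^\parallel$. It depends continuously on $\Phi^i\zeta$. So each $\gamma_i$ is a limit of $\gamma_j$ with $j\in\mathcal I$ and $j\to\infty$. Comparing linear parts and the images of $x_i^\parallel$ gives
\begin{align*}
g_{[i,j]}=\gamma_j\gamma_i^{-1}\qquad\text{for }i,j\in\mathcal I,\ j\ge i+k_0\,.
\end{align*}

\emph{Step 3: Contraction across $E$.} By \eqref{eq:neutral} and compactness, there is a $\sigma>0$ such that
\begin{align}\label{eq:gain}
|f_\beta(x+v)-f_\beta(x)|\le|v|-\sigma\qquad\text{if }|x|\le1,\ v\in E^\perp,\ \rho/4\le|v|\le2\rho\,.
\end{align}
Let $\Delta=\{b\in E^\perp\mid|b-x_0^\perp|\le\rho\}$. For $i\in\mathcal I$, $b\in\Delta$ and $j\ge i$, put $e_j=f_{[i,j]}(x_i^\parallel+b)-x_j$. The norms $|e_j|$ are nonincreasing and at most $2\rho$. If $j\in\mathcal I$ and $j\ge i+k_0$, then
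\begin{align*}
e_j=c_{[i,j]}(b)-x_j^\perp\in E^\perp\,,
\end{align*}
and the next $k_0$ inputs spell $\beta$. By \eqref{eq:gain}, they reduce the norm by at least $\sigma$ unless it is already below $\rho/4$. Since $\mathcal I$ is infinite, there is a $J(i)\ge i+k_0$, independent of $b$, with $|e_j|<\rho/4$ for all $j\ge J(i)$.

Call $[i,j]$ a \emph{basic loop} if $i,j\in\mathcal I$ and $j\ge J(i)$. Every basic loop $w$ satisfies
\begin{align}\label{eq:half}
A_wE_w=E_w=E\,,\qquad|c_w(b)-x_0^\perp|<\rho/2\quad\text{for all }b\in\Delta\,.
\end{align}
Both properties pass to concatenations of basic loops.

\emph{Step 4: Balancing along $E$.} Let $S$ be the set of isometries $g_w$ of the basic loops. By Step 2,
\begin{align*}
S\subset\{\gamma_j\gamma_i^{-1}\mid i,j\in\mathcal I\}\subset\bar S\,.
\end{align*}
The middle set contains the identity and is closed under inversion, so Lemma \ref{le:cartan} applies with $t=\rho$. It gives a reciprocal integer $\delta\le\rho/4$ and a finite set $W$ of concatenations of basic loops such that $(g_w)_{w\in W}$ is $\delta$-balanced. Within each $w\in W$, the isometry accumulated after any number of basic loops has length below $\rho$. With $\alpha$ empty, these data form a lasso at $(x_0,q)$.

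\emph{Step 5: The slack.} Follow some $w\in W$ from $(x_0,q)$, and consider the state at the start of one of its basic loops $[i,j]$. Its component in $E$ is within $\rho$ of $x_0^\parallel$, by Step 4 and $|x_0|\le1$. Its component in $E^\perp$ is within $\rho/2$ of $x_0^\perp$, by \eqref{eq:half}. Since $|x_i-x_0|<\rho/4$, the state is within $2\rho$ of $x_i$.

During the basic loop it therefore stays within $2\rho$ of $x_i,\dots,x_j$, in the same modes. So the skeleton has clearance at least $\epsilon-2\rho$, and the slack is at least $\min\{\rho/2,\epsilon-4\rho\}>0$.

By continuity, the slack remains positive at all states near $(x_0,q)$. Since $(x_0,q)\in\mathcal Y$, the original solution from $z$ visits such a state. Let $\alpha$ be its input up to that visit. The states along $\alpha$ have clearance at least $\epsilon>2\rho$, so $(\alpha,W,\rho,\delta)$ is a lasso at $z$ with positive slack.
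\end{IEEEproof}

\end{document}
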